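# On the Critical Governor Gain of Stiff Power Grids with Matching-Controlled Converters at the DC-side Current Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much governor gain a lossless grid needs when its matching-controlled grid-forming converters (GFCs) operate at their dc-side current limit. The center-of-inertia model suggests that any positive gain will do. We show that this fails even for arbitrarily stiff networks and arbitrarily tight dc voltage control. In that regime we derive a critical gain as a maximum over the free oscillations of the network that keep every GFC saturated. We assume equal turbine time constants and that every network mode is visible at some GFC. Exceeding the critical gain is necessary for input-to-state stability uniformly in the stiffness. It is also sufficient if the turbines are fast enough or slow enough. For a 2-bus system with an undamped generator and a fast turbine, the critical gain is 3/2 times the negative damping of the saturated GFC. With $N$ such generators and a resonant network, the factor can be of order $N$. Splitting a fixed converter capacity into many suitably connected units can make the critical gain arbitrarily large. The stability results are global for a piecewise-linear model that keeps all first-order terms, and local for the nonlinear model.

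## I. Introduction

A renewable plant that delivers all the current its source can supply must pass any further load increase to the synchronous generators (SGs). Matching control [3] does this by making the GFC frequency proportional to the dc-link voltage. Simulations in [2] showed that it survives dc-side saturation in cases where droop-type controls fail.

Our starting point is the analysis of this behavior by Samanta and Chaudhuri [1], who call droop-type GFCs class-A and matching-controlled GFCs class-B. For class-B they prove that a reduced-order model is globally asymptotically stable for all positive gains, and input-to-state stable (ISS) for load changes within the converter headroom. The reduction identifies all frequencies with that of the center of inertia (COI), on the grounds that the angle dynamics is fast. It also replaces the current $P_c/v_{dc}$ by $P_c/v_{dc}^*$. However, the dependence of this current on $v_{dc}$ is what makes the saturated class-A equilibrium unstable in the same paper. It is natural to ask what the class-B guarantee becomes when this dependence is kept and the angle dynamics really is fast.

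The closest results known to us do not answer this. The network conditions in [4] concern linearized sources whose power does not fall with the dc voltage. Regulated dc links are studied in [5]. The stiff limit is shown in [6] to give the aggregate model, for linear networks and on bounded frequency ranges. The mechanism we find is familiar from stick-slip motion under velocity-weakening friction [7], [8]. We use the classical ideas of averaging, Popov and Chetaev [9], and our examples borrow matrices from [10] and a mass-spring chain from [11].

This paper has two aims: (1) to determine the governor gain that a stiff grid needs, and (2) to find how it depends on the network. Theorem III.3 gives a necessary condition, which is also sufficient under the hypothesis (H) on the turbine time constant. Theorem III.4 gives a condition for exponential divergence. Theorems III.5 and III.6 show that resonances among the network frequencies can raise the required gain without bound as the number of buses grows.

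## II. Class-B GFCs at the Current Limit: Unreduced Model

We consider a connected network with buses $0,\dots,N$, divided into nonempty sets $\mathcal C$ of GFCs and $\mathcal G$ of SGs. As in [1], the inner loops are ideal, a lossless dc power flow is used, and all turbines have the same time constant $\tau$. Only the upper dc current limit is modeled.

### A. Nonlinear and Piecewise-linear Models

In per unit, the dc voltage $v_i$ of a class-B GFC equals its frequency, and [1, eq. (2)] reads

$$m_i\dot v_i=-G_iv_i+\min\{G_iv_i+P_i^*+k_i(1-v_i),\,I_i\}-P_i/v_i. \tag{1}$$

Here $m_i,G_i,k_i,I_i$ are the capacitance, loss conductance, dc voltage gain and current limit, and $P_i$ is the output power. Put

$$\bar P_i=I_i-G_i,\qquad a_i=I_i-2G_i,\qquad \kappa_i=k_i-G_i,\qquad c_i=(\bar P_i-P_i^*)/\kappa_i .$$

We assume $a_i,\kappa_i>0$ and $c_i\ge0$. For small losses, $a_i$ is close to the converter's maximum power. SG $j$ has inertia $m_j=2H_j$, governor gain $d_j>0$ and damping $D_j\ge0$, and we put $a_j=-D_j$. In [1], $D_j=0$.

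The reference operating point is a power flow in which each GFC delivers $\bar P_i$ and each SG its set point. Let $x_i$ be the frequency *drop*, $\phi_i$ the angle lag, $q_j$ the increase in turbine power, and $\ell_i$ the increase in load. With $B$ the susceptance Laplacian, the output of unit $i$ changes by $\Delta P_i=\ell_i-(B\phi)_i$. The system is exactly

$$\begin{aligned}
m_i\dot x_i&=a_ix_i+\lambda_i-q_i-(B\phi)_i+u_i, &\dot\phi_i&=x_i,\\
\tau\dot q_j&=d_jx_j-q_j\quad(j\in\mathcal G), &\lambda_i&=\kappa_i(c_i-x_i)_+\quad(i\in\mathcal C),
\end{aligned}\tag{2}$$

where $\lambda_i=0$ on $\mathcal G$, $q_i=0$ on $\mathcal C$, and

$$u_j=\ell_j\quad(j\in\mathcal G),\qquad u_i=\ell_i+\frac{x_i(\Delta P_i+\bar P_ix_i)}{1-x_i}\quad(i\in\mathcal C). \tag{3}$$

We call (2)–(3) the *nonlinear model*. The fraction in (3) is of second order. We call (2), with $u$ an arbitrary measurable input, the *piecewise-linear model*. We write

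$$M=\sum_i m_i,\qquad m=\sum_{\mathcal C}m_i,\qquad a=\sum_{\mathcal C}a_i,\qquad d=\sum_{\mathcal G}d_j,\qquad q=\sum_{\mathcal G}q_j .$$

### B. Stiff Grids and the Critical Gain

Let $B=L/\varepsilon^2$ with $L$ fixed. We study small $\varepsilon$ and large $\kappa_i$, with no relation assumed between them. Put $\eta=\phi/\varepsilon$, taken modulo constant vectors. The state is $X=(Y,(q_j))$ with $Y=(x,\eta)$, and we use the inner products given by

$$|Y|^2=\sum_i m_ix_i^2+\eta^TL\eta,\qquad |X|^2=|Y|^2+\sum_j q_j^2 .$$

Define $e_i$ by $\langle e_i,Y\rangle=x_i$, and let $e=\sum_i m_ie_i/M$. Then $\chi=\langle e,Y\rangle$ is the COI frequency drop, and $M\chi^2\le|Y|^2$. The map $J(x,\eta)=(-\mathrm{diag}(m_i)^{-1}L\eta,\;x)$ is skew, and the first line of (2) becomes

$$\dot Y=\varepsilon^{-1}JY+\sum_i(a_ix_i+\lambda_i-q_i+u_i)e_i. \tag{4}$$

Each vector $y$ generates a free oscillation $y_i(\theta)=\langle e_i,\exp(J\theta)y\rangle$. It consists of a constant and sinusoids at the *network frequencies*, which are the square roots of the positive eigenvalues of $\mathrm{diag}(m_i)^{-1}L$. An overline denotes the mean over $\theta$, so $\overline{y_i}=\langle e,y\rangle$ for every $i$. Define

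$$g(y)=\sum_ia_i\overline{y_i^2}=\langle Ay,y\rangle,\qquad K=\{y:\ y_i(\theta)\ge0\ \text{ for all }\theta\text{ and all } i\in\mathcal C\},$$

with $A$ symmetric. The form $g$ and the closed convex cone $K$ are invariant under $\exp(J\theta)$. We call the elements of $\Sigma=\{w\in K:\langle e,w\rangle=1\}$ *admissible waveforms*.

**Assumption 1.** No eigenvector of $\mathrm{diag}(m_i)^{-1}L$ vanishes at all GFC buses.

We assume this throughout. It is automatic when there is only one SG, because nonconstant eigenvectors have zero weighted mean. The Fourier coefficients of a nonnegative trigonometric polynomial are bounded in modulus by its mean. Hence Assumption 1 makes $\Sigma$ compact, and $K=\{\chi w:\chi\ge0,\ w\in\Sigma\}$. Define

$$F(g,n)=\max_{s\ge0}\,(1+\tau s)(g-sn)=\begin{cases}g,&\tau g\le n,\\ (n+\tau g)^2/(4\tau n),&\tau g>n,\end{cases}$$

$$d_c=\max_{w\in\Sigma}F\big(g(w),|w|^2\big),\qquad \Gamma=\max_{w\in\Sigma}g(w),\qquad \bar M=\max_{w\in\Sigma}|w|^2. \tag{5}$$

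We call $d_c$ the *critical gain*. It does not change when $L$ is scaled. We always have $d_c\ge\Gamma$, with equality if $\tau\Gamma\le M$.

### C. Discussion on the 2-bus System

Take one GFC and one undamped SG of inertia $m_g$. At any strictly saturated equilibrium of the nonlinear model, the Jacobian has trace

$$\frac{I-2Gv}{mv}-\frac1\tau\ \ge\ \frac am-\frac1\tau .$$

For the data of [1] the right side is about $3.6-0.2>0$. Such an equilibrium is therefore unstable for every line susceptance, and stiffening the line cannot justify discarding the relative motion.

At the GFC bus the admissible waveforms are $1+\alpha\cos(\omega\theta+\psi)$ with $0\le\alpha\le1$. They have $g=a(1+\alpha^2/2)$ and $|w|^2=M+\alpha^2mM/m_g$. Since $F$ is convex,

$$d_c=\max\{F(a,M),\ F(3a/2,\ M^2/m_g)\}. \tag{6}$$

In particular, $d_c=3a/2$ if $3\tau a<2M$. The reduced model of [1] gives the threshold $0$. Restoring the term $ax$ while keeping all frequencies equal gives $a$ in this case. The remaining $a/2$ comes from the oscillation.

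## III. Stability Analysis of Stiff Grids at the Current Limit

We derive, in order: (1) the limit of (2) for stiff grids, (2) the stability criterion, (3) a condition for divergence, and (4) the dependence of $d_c$ on the network.

For $0<\delta\le1$ and $\nu\ge0$, a *$(\delta,\nu)$-solution* is a solution of (2) on $[0,\infty)$ with

$$\varepsilon\le\delta,\qquad \kappa_i\ge1/\delta,\qquad |c|\le\nu,\qquad |u(t)|\le\nu+\delta|X(t)|.$$

A *$\delta$-solution* is a $(\delta,\delta)$-solution. The model is positively homogeneous in $(X,u,c)$. So if $X$ is a $(\delta,\nu)$-solution, then $X/\rho$ is a $\delta$-solution for every positive $\rho\ge\nu/\delta$. Constants denoted by $C$ do not depend on $\varepsilon$, $\kappa_i$, $c$, $u$ or the solution.

### A. Averaged Model

Let $N_K(y)$ be the normal cone of $K$ at $y$. The *averaged model* has state $Z=(y,(q_j))$, with $y\in K$ and $\chi=\langle e,y\rangle$:

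$$\dot y=Ay-qe-\xi,\quad \xi\in N_K(y),\qquad \tau\dot q_j=d_j\chi-q_j. \tag{7}$$

This is a Lipschitz perturbation of a maximal monotone equation. For each initial state with $y\in K$ it has a unique locally Lipschitz solution, which depends continuously on that state [12, Ch. III].

Since $K$ is a cone, $\langle\xi,y\rangle=0$. The function $t'\mapsto\langle\xi(t),y(t')\rangle$ is maximal at $t'=t$, so $\langle\xi,\dot y\rangle=0$ almost everywhere. Therefore

$$\tfrac12\tfrac{d}{dt}|y|^2=g(y)-q\chi,\qquad \tfrac12\tfrac{d}{dt}g(y)=|\dot y|^2+q\dot\chi. \tag{8}$$

**Lemma III.1.** *(a) Every $\delta$-solution satisfies $|X(t)|\le C\exp(Ct)(1+|X(0)|)$.*

*(b) Let $X^k$ be $\delta_k$-solutions with $\delta_k\to0$ and $X^k(0)$ bounded. Put $y^k=\exp(-Jt/\varepsilon_k)Y^k$ and $Z^k=(y^k,(q_j^k))$. Then a subsequence of $Z^k$ converges at every $t\ge0$. The limit $Z$ solves (7) on $(0,\infty)$, and on $[0,\infty)$ if $y(0)\in K$.*

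*Proof.* Let $\hat c=\max_ic_i$. Subtract $\hat c$ from every $x_i$ and $c_i$, and $d_j\hat c$ from $q_j$. This preserves the form of (2) and changes $X$ and $u$ by $O(\delta)$. We may thus assume $-\delta\le c_i\le0$. Then $\lambda_ix_i\le-\kappa_i(c_i-x_i)_+^2$. Since $J$ is skew,

$$\tfrac12\tfrac d{dt}|X|^2+\sum_{\mathcal C}\kappa_i(c_i-x_i)_+^2\le C(1+|X|^2).$$

This proves (a). In the setting of (b), it also gives, for each $T$,

$$\int_0^T(-x_i^k)_+^2\,dt\to0\qquad(i\in\mathcal C). \tag{9}$$

Summing the first equation of (2) gives $M\dot\chi=\sum_i(a_ix_i+\lambda_i-q_i+u_i)$. As all $\lambda_i\ge0$, their integrals over $[0,T]$ are bounded uniformly in $k$. By (4), the $Z^k$ have uniformly bounded variation on $[0,T]$. Helly's theorem and a diagonal argument give a pointwise limit $Z$.

We use the following averaging fact. If $\Phi$ is continuous and $z^k\to z$ pointwise and boundedly on a finite interval, then

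$$\int\Phi\big(\exp(Jt/\varepsilon_k),z^k(t)\big)\,dt\ \to\ \int\overline{\Phi\big(\exp(J\theta),z(t)\big)}\,dt. \tag{10}$$

When $z^k=z$ is a step function, this is the existence of the mean of an almost periodic function. The general case follows by $L^1$ approximation and uniform continuity of $\Phi$ on compact sets.

By (9) and (10), for almost every $t$ the free oscillation generated by $y(t)$ has $\overline{(-y_i)_+^2}=0$ for all $i\in\mathcal C$. A nonnegative almost periodic function with zero mean vanishes. Thus $y(t)\in K$ almost everywhere.

Fix any $t_0$ with $y(t_0)\in K$. Let $\tilde Z$ solve (7) from $Z(t_0)$, with normal vector $\xi$. Integrate the derivative of $\frac12|Z^k-\tilde Z|^2$ from $t_0$ to $t$, and consider its terms as $k\to\infty$.

- The $\lambda_i$ contribute $\sum_i\lambda_i^k\big(x_i^k-\langle e_i,\exp(Jt/\varepsilon_k)\tilde y\rangle\big)$ to the derivative. This is nonpositive because $\tilde y\in K$.
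- The normal vector contributes $\int\langle\xi,y^k-\tilde y\rangle\to\int\langle\xi,y-\tilde y\rangle\le0$.
- The contribution of $u^k$ tends to zero.
- By (10), the other terms tend to $\int\langle\Lambda(Z-\tilde Z),Z-\tilde Z\rangle$, where $\Lambda$ is the linear part of (7).

Hence $|Z-\tilde Z|^2(t)\le C\int_{t_0}^t|Z-\tilde Z|^2$, and Gronwall's inequality gives $Z=\tilde Z$ on $[t_0,\infty)$. We can take $t_0$ arbitrarily small, and $t_0=0$ if $y(0)\in K$. ∎

### B. Necessary and Sufficient Governor Gain

We call the piecewise-linear model *uniformly ISS* if there are $\delta,C,\gamma>0$ such that, whenever $\varepsilon\le\delta$ and all $\kappa_i\ge1/\delta$, every solution satisfies

$$|X(t)|\le C\exp(-\gamma t)|X(0)|+C\nu \tag{11}$$

with $\nu=\max\{\sup|u|,|c|\}$. The offset $c$ vanishes for GFCs dispatched at their limit, and is $O(1/\kappa_i)$ for fixed headroom. For sufficiency we require the turbines to be either fast or slow:

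$$\tau\Gamma<M\qquad\text{or}\qquad \tau d>\bar M. \tag{H}$$

**Lemma III.2.** *If (H) holds and $d>d_c$, every solution of (7) has $\liminf_{t\to\infty}|Z(t)|=0$.*

*Proof.* It suffices to show that $\chi$ belongs to $L^1$ or $L^2$. In either case $q_j\to0$ and $\liminf\chi=0$, while $|y|^2\le\bar M\chi^2$.

*Case $\tau\Gamma<M$.* Choose $\mu$ with $\max\{\Gamma,0\}<\mu<\min\{d,M/\tau\}$, and put $p=q-\mu\chi$. Since $g(y)\le\Gamma\chi^2$ on $K$, the Popov-type function

$$W=\frac{d-\mu}{\tau}|y|^2+\mu\big(\mu\chi^2-g(y)\big)+p^2$$

is nonnegative. Using (8), $\tau\dot q=(d-\mu)\chi-p$ and $|\dot y|^2\ge M\dot\chi^2\ge\mu\tau\dot\chi^2$, we obtain

$$\begin{aligned}\tfrac12\dot W&=\frac{d-\mu}{\tau}\big(g(y)-\mu\chi^2\big)-\mu|\dot y|^2-2\mu p\dot\chi-\frac{p^2}{\tau}\\&\le-\frac{(d-\mu)(\mu-\Gamma)}{\tau}\chi^2-\frac{(p+\mu\tau\dot\chi)^2}{\tau}.\end{aligned}$$

Thus $\chi\in L^2$.

*Case $\tau d>\bar M$.* We have $\tau\frac{d}{dt}\big(\exp(t/\tau)q\big)=d\exp(t/\tau)\chi\ge0$. If $q$ stays negative, this gives $\chi\in L^1$. Otherwise $q\ge0$ from some time on. If $y$ vanishes after that time, it remains zero by the first identity in (8), and we are done.

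In the remaining situation write $y=\chi w$ with $w\in\Sigma$ and $\chi>0$. Put $z=q/\chi\ge0$ and $\sigma=\frac d{dt}\log|y|$. By (8), $z=g(w)-\sigma|w|^2$. Direct differentiation gives

$$\tau|w|\,\frac d{dt}\frac{q}{|y|}=d-(1+\tau\sigma)z .$$

Let $d_1=\max\{d_c,\bar M/\tau\}<d$. We claim that $(1+\tau\sigma)z\le d_1$. For $\sigma\ge0$ this follows from (5). For $\tau\sigma\le-1$ the product is nonpositive. For $-1<\tau\sigma<0$ we have $z\le d_1(1-\tau\sigma)$, so the product is at most $d_1(1-\tau^2\sigma^2)$.

It follows that $q/|y|\to\infty$. Since $\Sigma$ is compact, $z\to\infty$ and $\sigma\to-\infty$. Hence $\chi\in L^1$. ∎

**Theorem III.3.** *Let Assumption 1 hold.*

*(a) If the piecewise-linear model is uniformly ISS, then $d>d_c$.*

*(b) If (H) holds and $d>d_c$, it is uniformly ISS. Moreover, there are $\delta,C,\gamma>0$ such that (11) holds for every $\nu$ and every $(\delta,\nu)$-solution.*

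*Proof.* (a) Suppose $d\le d_c$. The continuous function $(1+\tau s)\max_\Sigma(g(w)-s|w|^2)$ of $s\ge0$ has maximum $d_c$ and tends to $-\infty$. So it equals $d$ at some $s\ge0$. Let $w$ be a maximizer for that $s$. The quadratic form

$$g(y)-s|y|^2-\frac{d}{1+\tau s}\langle e,y\rangle^2$$

is nonpositive on $K$ and vanishes at $w$. Its gradient at $w$ is therefore normal to $K$:

$$(A-s)w-\frac d{1+\tau s}\,e\in N_K(w). \tag{12}$$

Consequently $y=\exp(st)w$, $q_j=d_j\exp(st)/(1+\tau s)$ solves (7). Start (2) from the same state with $u=0$ and $c=0$. By Lemma III.1, $|X(t)|\to\exp(st)|X(0)|$ for each $t$, along a sequence with $\varepsilon\to0$ and $\kappa_i\to\infty$. This contradicts (11).

(b) We claim that for some $\delta$, every $\delta$-solution with $|X(0)|\le1$ satisfies $|X(t)|\le\frac12$ at some $t\in[1,1/\delta]$. Otherwise take counterexamples with $\delta_k\to0$. Lemma III.1 then gives a solution of (7) with $|Z(t)|\ge\frac12$ for all $t\ge1$, contrary to Lemma III.2.

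Let $X$ be a $(\delta,\nu)$-solution. We may assume $\nu>0$. Put $\rho_k=\max\{2^{-k}|X(0)|,\nu/\delta\}$ and $t_0=0$. Applying the claim successively to $X(t_k+\cdot)/\rho_k$ gives times with $1\le t_{k+1}-t_k\le1/\delta$ and $|X(t_k)|\le\rho_k$. Lemma III.1(a) gives $|X|\le C\rho_k$ on $[t_k,t_{k+1}]$. This proves (11) with $\gamma=\delta\log2$. ∎

### C. Sufficiency Condition for Instability

Theorem III.3(a) only rules out a uniform estimate. We now obtain growing solutions at fixed values of $\varepsilon$ and $\kappa_i$.

**Theorem III.4.** *Let Assumption 1 hold, and suppose that for some $w\in\Sigma$ and $s>0$,*

$$d<(1+\tau s)\big(g(w)-s|w|^2\big),\qquad d<M(1+\tau s)^2/\tau. \tag{13}$$

*Then there are $\delta,T>0$ and a nonempty open cone $\Omega$ such that every $(\delta,\nu)$-solution with $X(0)\in\Omega$ and $|X(0)|\ge\nu/\delta$ satisfies $|X(kT)|\ge2^k|X(0)|$ for all integers $k\ge0$.*

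*Condition (13) holds if $d<d_c$ and $\tau d\le M$. For any $\tau$, it holds if $d<4M\bar Md_c/(M+\bar M)^2$.*

*Proof. Step 1: choice of $s$.* Condition (13) holds on an open interval of values of $s$. Call $s$ exceptional if (12) has a solution in $\Sigma$. We show that some $s$ in the interval is not exceptional.

By Kronecker's theorem, the closure of $\{\exp(J\theta)\}$ is a torus defined in modal coordinates by finitely many polynomial equations. Hence $K$ and the relation (12) are semialgebraic, by the Tarski–Seidenberg theorem. A semialgebraic family of nonempty sets over an interval has a selection that is $C^1$ on a subinterval [13]. If every $s$ were exceptional, there would thus be a $C^1$ curve $\hat w(s)\in\Sigma$ satisfying (12).

The normal vector in (12) is orthogonal to $\hat w$ and to $d\hat w/ds$, and $\langle e,d\hat w/ds\rangle=0$. So

$$g(\hat w)-s|\hat w|^2=\frac d{1+\tau s},\qquad \big\langle(A-s)\hat w,\,d\hat w/ds\big\rangle=0.$$

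Differentiating the first identity gives $|\hat w|^2=\tau d/(1+\tau s)^2<M$, which is impossible on $\Sigma$. We fix a nonexceptional $s$ and write $b=1+\tau s$.

*Step 2: a Chetaev function.* Put $p_j=q_j-d_j\chi/b$, $p=\sum_jp_j$ and

$$V=g(y)-s|y|^2-\frac db\chi^2-b\sum_j\frac{p_j^2}{d_j}.$$

Along (7), let $h=\dot y-sy$. Since $\langle\xi,h\rangle=0$, we have $\langle(A-s)y,h\rangle=|h|^2+q\langle e,h\rangle$. Also $\dot p_j-sp_j=-bp_j/\tau-d_j\langle e,h\rangle/b$. Therefore

$$\tfrac12\dot V-sV=|h|^2+2p\langle e,h\rangle+\frac{b^2}{\tau}\sum_j\frac{p_j^2}{d_j}.$$

The right side is positive definite in $(h,(p_j))$, because $|h|^2\ge M\langle e,h\rangle^2$, $\sum_jp_j^2/d_j\ge p^2/d$ and $Mb^2>\tau d$. So $\exp(-2st)V$ is nondecreasing. If it is constant on $[0,1]$, then $h=0$ and all $p_j=0$ there. As $s$ is not exceptional, this forces $Z=0$.

Let $\mathcal T=\{Z:\ y\in K,\ |Z|=1,\ V\ge0\}$. By compactness, $V(Z(1))$ has a positive lower bound over $Z(0)\in\mathcal T$. Hence there is $T$ such that $V(Z(T))>0$ and $|Z(T)|\ge3$ for all $Z(0)\in\mathcal T$.

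*Step 3: return to (2).* The function $V$, the norm and the distance to $K$ are all invariant under $\exp(J\theta)$. Define the open cones

$$\Omega_\alpha=\{X:\ V(X)>0,\ \operatorname{dist}(Y,K)<\alpha|X|\}.$$

They are nonempty: by (13) they contain the state with $Y=w$ and all $p_j=0$.

There is $\alpha>0$ such that every $\alpha$-solution starting at a unit vector of $\Omega_\alpha$ has $V(X(T))>0$ and $|X(T)|>2$. Indeed, by Lemma III.1(b), counterexamples with $\alpha_k\to0$ would produce a solution of (7) that starts in $\mathcal T$ and contradicts Step 2.

With $\alpha$ fixed, the same lemma gives $\delta\le\alpha$ such that every $\delta$-solution with $|X(0)|=1$ has $\operatorname{dist}(Y(T),K)<\alpha$. Thus a $\delta$-solution starting at a unit vector of $\Omega=\Omega_\alpha$ is again in $\Omega$ at time $T$, with its norm more than doubled. Rescaling and iterating proves the growth estimate.

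*Step 4: the two special cases.* If $d<d_c$, the first inequality in (13) holds for some $w$ and some $s>0$. If also $\tau d\le M$, the second is automatic.

Now let $\tau d>M$ and $d<4M\bar Md_c/(M+\bar M)^2$. Take $w$ attaining $d_c$, and write $g=g(w)$, $n=|w|^2$. Since $d_c>M/\tau$, we have $\tau g>M$. Define $s>0$ by $1+\tau s=(n+\tau g)/(n+M)$. Both right sides in (13) then equal

$$\frac{M(n+\tau g)^2}{\tau(n+M)^2}\ \ge\ \frac{4Mn}{(M+n)^2}\,d_c\ \ge\ \frac{4M\bar M}{(M+\bar M)^2}\,d_c\ >\ d.\qquad ∎$$

Next, we transfer both theorems to the nonlinear model.

**Corollary III.4.1.** *Under the hypotheses of Theorem III.3(b) or III.4, let $\varepsilon\le\delta$ and $\kappa_i\ge1/\delta$. There is $r>0$, independent of $\varepsilon$ and $\kappa_i$, with the following property. If $\nu=\max\{\sup|\ell|,|c|\}\le r$, the respective conclusion holds for the nonlinear model as long as $|X|\le r\varepsilon$. In particular, for $\ell=0$ and $c=0$, the equilibrium $X=0$ is locally exponentially stable in the first case and unstable in the second.*

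*Proof.* We have $|B\phi|\le C|X|/\varepsilon$. For small $r$, (3) therefore gives $|u-\ell|\le Cr|X|\le\delta|X|$ in the stated ball. If the solution reaches the boundary of the ball, continue it as a solution of (2) with $u=0$. The result is a $(\delta,\nu)$-solution. ∎

*Remark.* The radius $r\varepsilon$ allows line-flow deviations of a size independent of $\varepsilon$. When $\tau\Gamma<M$ the two theorems meet: for sufficiently small $\varepsilon$ and large $\kappa_i$, this equilibrium is exponentially stable if $d>\Gamma$ and unstable if $d<\Gamma$.

### D. Dependence on the Network

**Theorem III.5.** *Let Assumption 1 hold.*

*(a) If the distinct network frequencies are rationally independent, then $\Gamma\le3a/2$ and $d_c\le F(3a/2,M)$. In particular, $3a/2<\min\{d,M/\tau\}$ implies uniform ISS.*

*(b) On every network, $\Gamma\le(2N+1)a$.*

*(c) For one GFC and $N$ undamped SGs with any given inertias, there is a network satisfying Assumption 1 on which $d_c\ge\Gamma>\frac23(N+1)a$.*

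*Proof.* (a) For $i\in\mathcal C$ write $w_i=1+\sum_k\alpha_k\cos(\omega_k\theta+\psi_k)$ with $\alpha_k\ge0$. By Kronecker's theorem, $w_i\ge0$ forces $\sum_k\alpha_k\le1$. Hence $\overline{w_i^2}=1+\frac12\sum_k\alpha_k^2\le\frac32$. The SG terms in $g$ are nonpositive, and $|w|^2\ge M$. The last assertion follows from Theorem III.3(b).

(b) For $i\in\mathcal C$, the function $w_i$ has at most $2N+1$ complex Fourier coefficients, each of modulus at most one.

(c) We use a construction of Soules type [10]. Place the GFC at bus $0$, and let $M_k=m_0+\dots+m_k$. Let $L_k$ be the Laplacian of the complete graph on $\{0,\dots,k\}$ with weights $m_im_j/M_k$, and put

$$L=\sum_{k=1}^N(2N-2k+1)L_k.$$

For $1\le l\le N$, let $f^l$ equal $1$ at buses $0,\dots,l-1$, equal $-M_{l-1}/m_l$ at bus $l$, and vanish elsewhere. The matrix $\mathrm{diag}(m_i)^{-1}L_k$ annihilates $f^l$ if $k<l$ and fixes it if $k\ge l$. So $f^l$ is a mode of frequency $N-l+1$, and its value at the GFC is $1$.

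Assumption 1 therefore holds, and the Fejér kernel

$$w_0(\theta)=1+2\sum_{k=1}^N\Big(1-\frac k{N+1}\Big)\cos k\theta\ \ge0$$

is the GFC component of an admissible waveform. Its mean square is $\frac23(N+1)+\frac1{3(N+1)}$. ∎

Part (c) uses oscillations of undamped SGs. The next construction confines the oscillation to a converter plant, where SG damping cannot act on it.

**Theorem III.6.** *Fix one SG with any inertia $m_g$ and damping $D$, and fix the converter totals $m,a>0$. For every $n\ge1$, these totals can be divided among $n+1$ GFCs with $a_i/m_i=a/m$, and the units connected, so that some $w\in\Sigma$ has*

$$g(w)=a-D+\tfrac12aE,\qquad |w|^2=M+mE,\qquad E\ge\sqrt{\pi n}-1. \tag{14}$$

*Hence $d_c\ge\frac a2(1+\sqrt{\pi n})-D$. If $\tau d<M\big(1+\frac{\tau a}{2m}\big)^2$, the divergence condition (13) holds for all large $n$.*

*Proof.* We begin with the dispersionless chain studied in [11], and derive the properties we need. For $0\le i\le n$ put

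$$W_i(\theta)=\cos^{2n-2i}\tfrac\theta2\,\sin^{2i}\tfrac\theta2,\qquad w_i=W_i/\overline{W_i},\qquad \mu_i=\tbinom ni\overline{W_i}.$$

Then $w_i\ge0$, $\overline{w_i}=1$ and $\sum_i\mu_i=1$. Wallis' integrals give

$$\frac{\overline{W_{i+1}}}{\overline{W_i}}=\frac{2i+1}{2n-2i-1},\qquad \frac1{\mu_0}=4^n\Big/\binom{2n}n>\sqrt{\pi n}.$$

Differentiating twice yields

$$w_i''=r_i^+(w_{i+1}-w_i)+r_i^-(w_{i-1}-w_i),$$

where $r_i^+=\frac12(n-i)(2i+1)$ and $r_i^-=\frac12i(2n-2i+1)$. Moreover $\mu_ir_i^+=\mu_{i+1}r_{i+1}^-$.

Thus $(w_i)$ is a free oscillation of the path with inertias $m\mu_i$ and susceptances $m\mu_ir_i^+$. It starts with zero angles and frequency drops $(1/\mu_0,0,\dots,0)$. The $w_i$ form a basis of the span of $1,\cos\theta,\dots,\cos n\theta$, so the eigenvalues of the path are $0,1,4,\dots,n^2$.

We next attach the SG without losing the resonance. Scaling the path Laplacian on both sides by $\mathrm{diag}(m\mu_i)^{-1/2}$ gives a symmetric tridiagonal matrix with negative off-diagonal entries. Such matrices are parametrized continuously by their distinct eigenvalues and the positive first components of their unit eigenvectors [14]. Keep these components, and move the eigenvalues to $0$ and $k^2-\beta$, $1\le k\le n$, with $\beta>0$ small.

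The new matrix has a positive unit null vector $\big(\sqrt{\mu_i^\beta}\big)$, by the Perron–Frobenius theorem. It therefore describes a path with inertias $m_i=m\mu_i^\beta$ and positive susceptances. Note that $\mu_0^\beta=\mu_0$. Set $a_i=a\mu_i^\beta$, and join GFC $i$ to the SG by a line of susceptance $\beta m_i$. Each nonconstant mode of the path has zero weighted mean. Extended by zero at the SG, it becomes a mode of the whole network with eigenvalue exactly $k^2$.

Start the free motion with zero angles, with drops $(1/\mu_0,0,\dots,0)$ on the path, and with drop $1$ at the SG. The motion has mean $1$, is constant at the SG, and is $2\pi$-periodic. As $\beta\to0$ it converges uniformly to $(w_i)$ on the path. Multiplying its oscillating part by a suitable factor $\vartheta_\beta\to1$ therefore makes it admissible.

The oscillating part then has squared norm $mE$, where $E=\vartheta_\beta^2(1/\mu_0-1)$. For small $\beta$, $E\ge\sqrt{\pi n}-1$. On average half of this energy is kinetic, so $\sum_{\mathcal C}m_i\overline{w_i^2}=m+mE/2$ for the resulting waveform. This proves (14).

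Finally, choose $0<s<a/(2m)$ with $\tau d<M(1+\tau s)^2$. Then $g(w)-s|w|^2=a-D-sM+E(a/2-sm)$ tends to infinity with $n$, which gives (13). ∎

### E. Remarks on Assumptions

1. *Hypothesis (H):* We have not proved that $d>d_c$ suffices when $M\le\tau\Gamma<\tau d\le\bar M$. The stronger condition $d>(\bar M/M)d_c$ always suffices, since it implies both (H) and $d>d_c$. The ratio $\bar M/M$ equals $1+m/m_g$ in the 2-bus system, but it can be large when a mode is barely visible at the GFCs.

2. *Stiffness:* The number $\delta$ comes from compactness and depends on the network. We give no numerical value for it.

3. *Exact resonance:* The networks in Theorems III.5(c) and III.6 are designed worst cases. Theorem III.4 still applies if the line weights in $L$ change by a sufficiently small multiple of $\varepsilon$, because the change can be absorbed in $u$.

4. *Omitted dynamics:* Line dynamics, detailed damper windings, ac current limits and a lower dc current limit are not modeled. Such effects may damp the oscillation, and the detailed simulations in [2] do remain stable in saturation.

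## IV. Results & Discussions

We evaluate the formulas on the test system of [1], using the per-unit data in the Appendix. These are evaluations of the theorems, not simulations.

For the 2-bus system, $M\approx7.72$ s and $\bar M\approx8.05$ s, while $\tau d=35$ s. Thus (H) holds, and (6) gives $d_c\approx1.73$. The gain $d=7$ used in [1] lies on the stable side. Here $4M\bar M/(M+\bar M)^2>0.999$, so Theorem III.4 gives divergence for every $d\le0.999\,d_c$ once $\varepsilon$ is small and $\kappa$ is large.

Now keep the SG and the converter totals, and divide the converter into 27 units as in Theorem III.6. With $n=26$ we have $E>8$. For $s=0.24$, the right sides in (13) exceed $7.2$ and $7.4$, so both are above $d=7$. By Corollary III.4.1, the equilibrium with all units dispatched at their limit is unstable for all sufficiently small $\varepsilon$ and large $\kappa_i$. For the undivided converter the same equilibrium is exponentially stable. The two systems have the same COI model.

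## V. Conclusion

At the dc-side current limit, the stiff limit of a lossless grid with class-B GFCs is a flow on the cone of network oscillations that keep every GFC saturated. Under Assumption 1, uniform ISS of the piecewise-linear model requires the total governor gain to exceed $d_c$, and under (H) this is also enough. Oscillations amplify the negative damping of the saturated converters by at most $3/2$ when the network frequencies are rationally independent. On resonant networks the amplification grows without bound with the number of units, so aggregate data alone do not determine the required gain.

## Appendix

We assume a power base of 150 kW, which [1] does not specify. We read its dc conductance as 0.83 mS, the value consistent with its stated maximum power of 178 kW.

| $I$ | $G$ | $a$ | $m$ | $m_g$ | $\tau$ | $d$ | $D$ |
|---|---|---|---|---|---|---|---|
| 1.22 | 0.033 | 1.154 | 0.318 s | 7.4 s | 5 s | 7 | 0 |
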